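# Sharp limits on the row-sum reduction in kernel quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karvonen and Särkkä compute the $n$ weights of a kernel quadrature rule from a linear system of order $J$ by splitting the nodes into $J$ fully symmetric sets, for which the blocks of the kernel matrix have constant row sums. In a fixed dimension $d$ this leaves $J$ proportional to $n$. We ask how small $J$ can be when any nodes and any partition are allowed, provided that the row sums are constant for every length-scale of a Matérn kernel. We prove that $J\ge c\,n^{\lceil d/2\rceil/d}$ if the rules converge at the optimal rate and the measure has a density bounded below on some ball. The partition need not come from a symmetry group, and the proof rests on an analogue, for dense point sets, of Jordan's theorem on finite linear groups. For the Gaussian measure the bound is attained by products of polar grids, whose exact weights cost $O(n^{3/2})$ operations when $d$ is even. For the uniform measure on a cube, no reduction that is valid for every length-scale improves on fully symmetric sets.

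## 1. Introduction

Given a probability measure $\mu$ on $\Omega\subset\mathbb R^d$, a quadrature rule approximates the integral $\mu(f)=\int_\Omega f\,d\mu$ by a sum

$$Q(f)=\sum_{x\in X}w_xf(x)$$

over a set $X$ of $n$ nodes. The *kernel quadrature rule* $Q_k$ uses the weights that minimise the worst-case error in the reproducing kernel Hilbert space of a kernel $k$ [2, 14, 16]. These weights solve a dense linear system of order $n$.

Karvonen and Särkkä [11] showed that the system collapses when $X$ is a union of $J$ *fully symmetric sets*, that is, orbits under permutations and sign changes of the coordinates. Their proof uses two properties of this partition: the kernel mean is constant on each class, and each block of the kernel matrix has constant row sums. The weights then follow from $Jn$ kernel evaluations and a system of order $J$. We call this the *row-sum reduction*. It has since been extended to other Bayesian cubature methods [12].

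A fully symmetric set has at most $2^dd!$ points, so in a fixed dimension the cost is still cubic in $n$. The two properties themselves impose no obvious limit of this kind. For a rotation-invariant measure one could hope to put all the nodes on a sphere into one class, which would give $J\approx n^{1/d}$. We are not aware of earlier lower bounds for $J$ beyond the one for fully symmetric sets. Other fast exact methods use kernels matched to the nodes [8]. The recent lower bounds of Zhu and Li [21] concern the number of features in an approximate method that has to work for a whole class of measures.

In this article we fix $d$ and a Matérn kernel of Sobolev smoothness $r$, for which the optimal error is of order $n^{-r/d}$. We allow every partition that works for all length-scales of the kernel, as fully symmetric sets do. The results are the following.

- If $\mu$ has a density bounded below on some ball and the error is at most $An^{-r/d}$, then $J\ge c\,n^{\lceil d/2\rceil/d}$ with $c>0$ independent of the nodes (Theorem 4.1). In particular, $J$ is at least of order $\sqrt n$.
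- For the standard Gaussian measure, this order is attained in every dimension by rules that converge at the optimal rate (Theorem 4.3).
- For the uniform measure on $[-1,1]^d$, each class lies in a fully symmetric set, so $J\ge n/(2^dd!)$ (Theorem 4.4).

The order of $J$ is thus settled for both measures used in the examples of [11].

The first result is the difficult one. When the classes are orbits of a finite group, it follows quickly from Jordan's theorem [9]: a finite subgroup of $O(d)$ has an abelian subgroup of index bounded in terms of $d$. That theorem also underlies the results of Turing [19] and Gelander [6], which are the closest to ours. Gelander proved that tori are the only manifolds that are limits of finite homogeneous metric spaces.

Constant row sums, however, say only that the nodes of a class have the same *lists of distances*, and this does not produce a group. Sets with this property support uniformly distributed measures [13], for which no general classification is known [15]. In Section 3 we show that the count predicted by Jordan's theorem nevertheless holds for dense point sets (Theorem 3.8). The partitions in question are also the stable colourings of the Weisfeiler–Leman test on point clouds [3], so the theorem bounds from below the number of colours that this test produces on such sets.

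The lower bound concerns the row-sum reduction only, and not every algorithm for the weights. Its constant comes from a compactness argument and is not explicit.

Finally, several ingredients are borrowed. Describing a set by its Gaussian potentials is an idea of Kirchheim and Preiss [13]. Deducing homogeneity from congruent neighbourhoods or matching derivatives is in the spirit of [4, 18]. Passing to successively finer fibrations is familiar from the theory of collapsing manifolds [5]. The block circulant structure of kernel matrices on concentric circles, on which Theorem 4.3 builds, is known in radial basis function approximation [10].

## 2. Kernel quadrature

This section collects standard facts on worst-case errors and identifies the partitions to which the reduction applies. Throughout, $B(z,t)$ is a closed Euclidean ball, and the positive constants $c$ and $C$ may change from line to line.

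### 2.1. Worst-case errors in Sobolev spaces

**Assumption 2.1.** We assume that

(i) $\mu$ is a probability measure with a bounded density, which is bounded below by a positive constant on some ball;

(ii) $k(x,y)=\Phi(|x-y|/\ell)$ is the Matérn kernel of order $r-d/2>0$ with length-scale $\ell>0$.

The function $\Phi$ is positive and continuous, and it decays exponentially. The Hilbert space $\mathcal H$ of $k$ on $\mathbb R^d$ is norm-equivalent to the Sobolev space $W_2^r(\mathbb R^d)$ [20, Chapter 10]. The worst-case error is

$$e(Q)=\sup_{\|f\|_{\mathcal H}\le1}|\mu(f)-Q(f)|.$$

The weights of $Q_k$ solve $\mathbf K\mathbf w=k_\mu(X)$, where $\mathbf K$ is the kernel matrix and $k_\mu(x)=\int k(x,y)\,d\mu(y)$ is the kernel mean. Moreover,

$$e(Q_k)=\sup\{|\mu(f)|:\|f\|_{\mathcal H}\le1,\ f|_X=0\}.\tag{2.1}$$

Fix a cube $\Omega_0$ inside the ball in Assumption 2.1. The next lemma is the classical bump function argument.

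**Lemma 2.2.** *Divide $\Omega_0$ into $N^d$ equal cubes. If at least half of them have no node of $Q$ in their interior, then $e(Q)\ge c_0N^{-r}$, where $c_0>0$ depends only on $\mu$ and $k$.*

*Proof.* Place a dilated copy of a fixed smooth non-negative bump of height one in each empty cube, and let $f$ be the sum. Then $Q(f)=0$, $\mu(f)\ge c$, and $\|f\|_{W_2^m}\le C_mN^m$ for integers $m\ge0$. Hölder's inequality for the Fourier transform gives $\|f\|_{W_2^r}\le CN^r$. ∎

In particular, every rule has $e(Q)\ge cn^{-r/d}$. For upper bounds we use a sampling inequality [1, 17]. It states that there are $\delta_0,C>0$, depending only on $r$ and $d$, such that

$$\|f\|_{L^2(E)}\le C\delta^r\|f\|_{W_2^r(E)}\tag{2.2}$$

whenever $E$ is a unit cube and the zeros of $f$ in $E$ have fill distance at most $\delta\le\delta_0$.

### 2.2. Equitable partitions

The first term below comes from algebraic graph theory [7].

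**Definition 2.3.** A partition of $X$ into *classes* is *equitable* if, for any classes $Y,Z$ and any $t\ge0$, the number $\#\{z\in Z:|z-y|=t\}$ is the same for all $y\in Y$. It is *admissible* if, in addition, the distribution of $|y-U|$ for $U\sim\mu$ depends only on the class of $y$.

**Proposition 2.4.** *Under Assumption 2.1, a partition is equitable if and only if the blocks of $\mathbf K$ have constant row sums for every $\ell>0$. It is admissible if and only if, in addition, $k_\mu$ is constant on each class for every $\ell>0$.*

*Proof.* The geometric conditions clearly imply the conditions on the kernel. Conversely, for $t>0$ and $0<s<1$,

$$\int_0^\infty\Phi(t/\ell)\,\ell^{-s-1}\,d\ell=t^{-s}\int_0^\infty\Phi(u)\,u^{s-1}\,du,$$

and the last integral is finite and positive. Let $\alpha$ be a finite measure on $(0,\infty)$ with finite moments of the orders in $(-1,0)$. The function $\ell\mapsto\int\Phi(t/\ell)\,d\alpha(t)$ determines these moments, and hence determines $\alpha$. Apply this to the distribution of $|y-U|$ and to the counting measure of the non-zero distances from $y$ to a class. The distance zero occurs either in all rows of a block or in none. ∎

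For an admissible partition, $\mathbf K$ preserves the space of vectors that are constant on classes, and therefore so does $\mathbf K^{-1}$. If $y_1,\dots,y_J$ represent the classes $Y_1,\dots,Y_J$, the weights are the unique solution of

$$\sum_{b=1}^J\Big(\sum_{y\in Y_b}k(y_a,y)\Big)w_b=k_\mu(y_a),\qquad a=1,\dots,J.\tag{2.3}$$

This is the reduction of [11, Section 3.4].

**Example 2.5.** The orbits of a finite group of isometries form an equitable partition, but there are others. Let $\mathbf A$ be the adjacency matrix of the Frucht graph, which is 3-regular, has 12 vertices and has no non-trivial automorphism. Twelve unit vectors in $\mathbb R^{12}$ with Gram matrix $\mathbf I+\mathbf A/4$ form a single class that is admissible for the Gaussian measure. No isometry permutes them non-trivially.

## 3. Equitable partitions of dense sets

This section contains the main argument and involves no kernels.

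**Assumption 3.1.** The finite set $X\subset\mathbb R^d$ has an equitable partition and, for some $0<h\le1$ and $A\ge1$,

$$\#X\le Ah^{-d},\qquad \#(X\cap B(0,1))\ge A^{-1}h^{-d},\qquad \#(X\cap B(x,h))\le A\ \text{ for all }x\in X.$$

We show that a typical class fills a manifold as $h\to0$. Exact congruences between small neighbourhoods make this manifold homogeneous. The scarcity of short distances makes it *aspherical*, meaning that each component has a contractible universal cover. The two properties together force its components to be tori of dimension at most $d/2$.

### 3.1. Sequences and thick classes

Until Section 3.5 we study a sequence $(X_i,h_i)$ that satisfies Assumption 3.1 with fixed $d$ and $A$ and with $h_i\to0$. To avoid repeated passage to subsequences, we fix a non-principal ultrafilter and use these conventions.

- The index $i$ is suppressed, so nodes, classes and functions are sequences. Limits and the symbols $O$ and $o$ refer to the ultrafilter. *Eventually* means for a set of indices in the ultrafilter.
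- The limit of a sequence of sets is the closed set formed by the limits of bounded sequences of their points. Submanifolds *converge smoothly* if on compact sets they are eventually single graphs over the limit, tending to zero with all derivatives.
- If a quantity is $o(1)$, or $O(1)$, or bounded away from zero, for every sequence of points, then it is so uniformly in the point. Indeed, a worst or nearly worst point can be chosen for each $i$.

A covering argument gives

$$\#(X\cap B(z,t))\le C(t/h)^d\qquad(z\in\mathbb R^d,\ t\ge h).\tag{3.1}$$

By equitability, the distance from a node to a class depends only on the class of the node. Hence $\operatorname{dist}(Y,Z)$ is also the Hausdorff distance between the classes $Y$ and $Z$.

A node $y$ is *$\tau$-thick* if $\#(X\cap B(y,t))\ge\tau(t/h)^d$ for all $t\in[h,1]$. This too depends only on its class. A class is *thick* if its nodes are eventually $\tau$-thick for a constant $\tau>0$.

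**Lemma 3.2.** *Let $h\le\sigma\le1$, and suppose that $\#(X\cap B(z,t))\ge\tau(t/h)^d$ for all $t\in[\sigma,1]$. Then $B(z,\sigma)$ contains at least $\frac12\tau(\sigma/h)^d$ nodes that are $\tau'$-thick, where $\tau'=\tau/(2\cdot6^d)$.*

*Proof.* Let $y\in X\cap B(z,\sigma)$. For $t\ge2\sigma$ we have $B(y,t)\supset B(z,t/2)$. So if $y$ is not $\tau'$-thick, the defining inequality fails at some radius $t_y<2\sigma$. Vitali's covering lemma selects disjoint balls $B(y,t_y/3)$ whose triples cover all such nodes. The selected balls lie in $B(z,2\sigma)$, so $\sum t_y^d\le(6\sigma)^d$. At most $\tau'(6\sigma/h)^d=\frac12\tau(\sigma/h)^d$ nodes of $B(z,\sigma)$ therefore fail to be $\tau'$-thick. ∎

The choice $z=0$, $\sigma=1$ shows that thick classes exist.

### 3.2. Invariants and blow-ups

A *scale* is a sequence $\sigma\le1$ with $h=o(\sigma)$. Let $Y$ be a thick class. An *invariant* of $(Y,\sigma)$ is a sequence $f$ of entire functions on $\mathbb C^d$, real on $\mathbb R^d$ and constant on every class, such that

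$$\sup\{|f(y+\sigma u)|:y\in Y,\ u\in\mathbb C^d,\ |u|\le R\}=O(1)\quad\text{for every }R.$$

The invariants form a real vector space. For $x\in Y$ define

$$f^x(u)=\lim f(x+\sigma u),\qquad\Sigma^x=\lim\,(Y-x)/\sigma.$$

By Montel's theorem $f^x$ is entire, and the convergence is locally uniform with all derivatives. We call $\Sigma^x$ a *blow-up* of $Y$. If $y\in Y$ and $(y-x)/\sigma\to u$, then $f^y=f^x(u+\cdot)$ and $\Sigma^y=\Sigma^x-u$. Thick classes at distance $O(\sigma)$ from each other have the same invariants.

**Lemma 3.3.** *$\Sigma^x$ is the set of $u\in\mathbb R^d$ such that $f^x(u)=f^x(0)$ for every invariant $f$.*

*Proof.* Each $f^x$ is constant on $\Sigma^x$. For the converse, write $n_Y(t)=\#(Y\cap B(y,t))$, which does not depend on $y\in Y$. Fix $s>0$ and put

$$f(z)=\frac1{n_Y(s\sigma)}\sum_{y\in Y}\exp\Big(-\frac{\sum_{a=1}^d(z_a-y_a)^2}{s^2\sigma^2}\Big).$$

This function is constant on classes, and $f\ge\mathrm e^{-1}$ on $Y$. Any ball of radius $s\sigma/2$ contains at most $n_Y(s\sigma)$ points of $Y$. For real $z$ and $w$ it follows that

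$$|f(z+\mathrm iw)|\le C_d\exp\Big(\frac{|w|^2}{s^2\sigma^2}-\frac{\operatorname{dist}(z,Y)^2}{2s^2\sigma^2}\Big),$$

with $C_d$ independent of $s$. Thus $f$ is an invariant. If $u\notin\Sigma^x$ and $s$ is small enough, then $f^x(u)<\mathrm e^{-1}\le f^x(0)$. ∎

Points $u,v\in\Sigma^x$ have the same *$m$-type* if there is $\mathbf O\in O(d)$ such that, for every invariant $f$, the function $w\mapsto f^x(u+w)-f^x(v+\mathbf Ow)$ has zero Taylor polynomial of degree $m$ at the origin. This is a closed equivalence relation, because $O(d)$ is compact.

**Lemma 3.4.** *Let $Y$ be thick and let $\sigma$ be a scale.*

*(i) For each $m\ge1$ and $x\in Y$, only finitely many $m$-types occur in $\Sigma^x$.*

*(ii) The space of invariants with $\nabla f^x(0)=0$ does not depend on $x\in Y$.*

*Proof.* For $y\in Y$ and a constant $R\ge1$, consider the *patch*

$$P_y=\big((X\cap B(y,Rh))-y\big)/h.$$

By (3.1), it has a bounded number of points.

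We first choose $R$ so that no non-zero polynomial of degree at most $m$ vanishes on $\lim P_y$. By thickness and Assumption 3.1, the 1-neighbourhood of $\lim P_y$ has volume at least $cR^d$, with $c$ independent of $y$ and $R$. Suppose that such a polynomial vanishes on $\lim P_y$ and has maximum modulus one on $B(0,2R)$. Its gradient is at most $C/R$ on that ball, so its modulus is at most $C/R$ on a fixed fraction of the ball. After rescaling to the unit ball, compactness of the set of normalised polynomials rules this out for large $R$. Fix such an $R$.

Label each point of $P_y$ by the class of the corresponding node. The labels that occur are the classes within distance $Rh$ of $Y$. They are the same for all $y$, and their number is bounded. Each label determines the boundedly many distances up to $2Rh$ from a node of that class to the other nodes. Hence, for each index $i$, all distances within all patches come from one list of bounded length. A labelled patch, with its centre marked, is determined up to an orthogonal map by its labels and its distance matrix. So there are at most $K$ labelled patches up to orthogonal maps, with $K$ independent of $i$.

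Take $K+1$ points of $\Sigma^x$ and represent them by nodes of $Y$. Eventually two fixed ones, $y$ and $y'$, have labelled patches that differ by an orthogonal map $\mathbf O$. Put $\varepsilon=h/\sigma$. For any invariant $f$, the function

$$g(w)=f(y+\sigma w)-f(y'+\sigma\mathbf Ow)$$

vanishes on $\varepsilon P_y$. Its Taylor polynomial $T$ of degree $m$ therefore satisfies $T(\varepsilon p)=O(\varepsilon^{m+1})$ for $p\in P_y$. By the choice of $R$, the coefficients of $T(\varepsilon\,\cdot)$ are $O(\varepsilon^{m+1})$, so those of $T$ are $O(\varepsilon)=o(1)$. The two points thus have the same $m$-type, which proves (i).

For (ii), take $m=1$. The number $\max_{p\in P_y}|f(y+hp)-f(y)|/\varepsilon$ does not depend on $y\in Y$. Its limit is $\max_{p\in\lim P_y}|\nabla f^y(0)\cdot p|$, which vanishes exactly when $\nabla f^y(0)=0$. ∎

### 3.3. Regular classes

The *rank* $q(Y,\sigma)$ is the dimension of the space of gradients $\nabla f^x(0)$. By Lemma 3.4(ii), it does not depend on $x\in Y$. A thick class $Y$ is *regular at scale $\sigma$* if no thick class at distance $O(\sigma)$ from it has a larger rank. Ranks are at most $d$, so every thick class is at distance $O(\sigma)$ from a regular one.

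**Lemma 3.5.** *Let $Y$ be regular at scale $\sigma$, with rank $q$, and put $j=d-q$. Let $F$ be a vector of $q$ invariants whose limits have independent gradients at the origin. For every sufficiently small constant $a>0$ and every $x\in Y$, the following hold.*

*(i) $\Sigma^x$ is a closed $j$-dimensional submanifold of $\mathbb R^d$. Locally it is a regular level set of $F^x$, and its components are at least $a$ apart.*

*(ii) The set*

$$M=\{z\in\mathbb R^d:\operatorname{dist}(z,Y)<a\sigma,\ F(z)=F(Y)\}$$

*is eventually a compact $j$-dimensional manifold without boundary, with reach at least $c\sigma$. It lies within distance $o(\sigma)$ of $Y$, and $(M-x)/\sigma$ converges smoothly to $\Sigma^x$.*

*(iii) The components of $\Sigma^x$ are orbits of one closed connected group of isometries of $\mathbb R^d$.*

*Proof.* Apply Lemma 3.2 to $B(x,\sigma)$. Translate the resulting thick nodes by $-x$, divide by $\sigma$, and let $\Theta$ be the limit set. The $(h/\sigma)$-neighbourhoods of the rescaled sets have volume bounded below, and they eventually lie in any given neighbourhood of the compact set $\Theta$. So $\Theta$ has positive measure.

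At each $u\in\Theta$, regularity shows that the gradients $\nabla f^x(u)$ of the invariants span at most $q$ dimensions. The relevant minors are analytic, so the same is true at every $u\in\mathbb R^d$.

By Lemma 3.4(ii), $DF^y(0)$ has rank $q$ for every $y\in Y$. Its least singular value is therefore bounded below uniformly. Second derivatives are uniformly bounded as well. By the implicit function theorem, for small $a$ the level set of $u\mapsto F(y+\sigma u)$ through the origin meets $B(0,3a)$ in a single graph of small slope and bounded curvature, diffeomorphic to a $j$-dimensional disc. These discs converge smoothly to the corresponding disc of $F^y$.

On the limit disc, every $\nabla f^y$ is a combination of the rows of $DF^y$, so every $f^y$ is constant there. By Lemma 3.3, the limit disc equals $\Sigma^y\cap B(0,3a)$. This proves (i). It also shows that the whole level set of $F$ in $B(y,3a\sigma)$ lies within $o(\sigma)$ of $Y$, and hence equals $M\cap B(y,3a\sigma)$. The balls $B(y,a\sigma)$ cover $M$, so (ii) follows.

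For each $m$, the $m$-types form a finite partition of $\Sigma^x$ into closed sets. Two points $u,v$ of one component therefore have the same $m$-type for all $m$. By compactness, a single $\mathbf O\in O(d)$ works for all $m$. By analyticity, the isometry $g(u+w)=v+\mathbf Ow$ satisfies $f^x\circ g=f^x$ for every invariant $f$.

The isometries with this last property form a closed group. It preserves $\Sigma^x$ by Lemma 3.3, and its orbit through $u$ contains the component of $u$. Its identity component is the group required in (iii). ∎

We call $M$ a *carrier* of $Y$ at scale $\sigma$.

### 3.4. Carriers are aspherical

The next lemma says that a dense family of parallel sheets whose spacings lie in a fixed discrete set determines a fibration. A subset is *$K$-dense* if every point of the ambient set is within distance $K$ of it.

**Lemma 3.6.** *Let $M'\subset M$ be sequences of compact submanifolds of $\mathbb R^d$ without boundary, of dimensions $j'<j$, with $M'$ $K$-dense in $M$ for a constant $K$. Let $\mathcal D\subset[0,\infty)$ be a fixed locally finite set containing zero. Suppose that, for each $x\in M'$,*

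- *$M-x$ converges smoothly to a linear space $T$;*
- *$M'-x$ converges smoothly to $W+\Lambda$, where $W\subset T$ is a linear subspace and $\Lambda\subset T\cap W^\perp$ is a set whose mutual distances lie in $\mathcal D$.*

*If $M'$ is eventually aspherical, then so is $M$.*

*Proof.* Put $l=j-j'$. The limits at base points $x\in M$ have the same form, by translation. Choose $L>K$ so that any $K$-dense subset of a Euclidean space of dimension at most $d$ affinely spans that space within every ball of radius $L/2$.

For $y,y'\in M'$ with $|y-y'|\le20L$, the distance from $y'$ to the affine tangent space of $M'$ at $y$ converges to an element of $\mathcal D$. It is therefore uniformly within $o(1)$ of $\mathcal D$. Let $\delta(y,y')$ be the nearest element of $\mathcal D$.

We claim that every $x\in M$ has a *chart*. This consists of a labelling $v_x\colon M'\cap B(x,10L)\to\mathbb R^l$ and an affine map $\psi_x\colon\mathbb R^d\to\mathbb R^l$ such that, in $B(x,10L)$,

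(a) $|v_x(y)-v_x(y')|=\delta(y,y')$ exactly;

(b) $\psi_x-v_x=o(1)$ on $M'$;

(c) the rows of $D\psi_x$ are orthonormal and, up to $o(1)$, tangent to $M$ and normal to $M'$.

For a given sequence $x$, let $\psi_x(z)$ be the projection of $z-x$ onto $T\cap W^\perp\cong\mathbb R^l$, and let $v_x(y)$ be the point of $\Lambda$ nearest to $\psi_x(y)$. These maps eventually satisfy (a)–(c). Since the sequence was arbitrary, charts exist at all points with uniform errors.

Cover $M$ by the discs $U_x=\{z\in M:|z-x|<L\}$, with $x$ in a maximal $L/2$-separated set. Suppose that $z\in U_x\cap U_{x'}$. The labels of $M'\cap B(z,L)$ affinely span $\mathbb R^l$. By (a), there is a unique isometry $g_{x'x}$ of $\mathbb R^l$ with $v_{x'}=g_{x'x}\circ v_x$ on the common domain. Uniqueness gives the cocycle identity on triple intersections.

The affine map $\psi_{x'}-g_{x'x}\circ\psi_x$ is $o(1)$ on $M'\cap B(z,L)$, whose limit after recentring affinely spans $T$. Hence this map is $o(1)$ in $C^1(U_x)$.

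On the universal cover $\widetilde M$ of a component of $M$, the cocycle is trivial. We can therefore compose the charts on the lifted discs with isometries so that their labellings agree on overlaps. Glue the resulting maps $\psi$ using a partition of unity with bounded gradients and bounded overlap. This gives a smooth map $\Psi\colon\widetilde M\to\mathbb R^l$ that is $o(1)$-close in $C^1$ to the chart on each lifted disc.

By (c), $\Psi$ is a submersion. For $w\in\mathbb R^l$, the shortest tangent vectors that $D\Psi$ maps to $w$ form a vector field of length at most $2|w|$. This field is complete because $\widetilde M$ is. For any $v_0$, the time-one flows give a diffeomorphism

$$\mathbb R^l\times\Psi^{-1}(v_0)\cong\widetilde M.$$

In particular, the fibre $\Psi^{-1}(v_0)$ is connected and simply connected.

Let $E$ be a component of the preimage of $M'$ in $\widetilde M$. The labelling is locally constant, so it has a single value $v_0$ on $E$. By smooth convergence, $E$ has a tubular neighbourhood in $\widetilde M$ of fixed radius. On each normal disc, $\Psi$ is $C^1$-close to an isometry, and its value at the centre is $v_0+o(1)$. Each disc thus contains exactly one point of the fibre.

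These points form a closed submanifold of the fibre that has full dimension and is diffeomorphic to $E$. It must be the whole fibre. So $E$ is a simply connected cover of a component of $M'$, and is contractible. Hence $\widetilde M$ is contractible. ∎

**Proposition 3.7.** *Every carrier of a regular class is eventually aspherical.*

*Proof.* We use induction on the dimension $j$ of the carrier, simultaneously for all classes and scales. The case $j=0$ is trivial. Let $j\ge1$, use the notation of Lemma 3.5, and put

$$\rho=\max\Big\{h,\ \max_{z\in M}\operatorname{dist}(z,Y)\Big\}=o(\sigma).$$

For $x\in Y$, the manifolds $(M-x)/\rho$ converge smoothly to $T=\ker DF^x(0)$.

Suppose first that $\rho=O(h)$. The set $\{|y-x|/\rho:y\in Y\}$ does not depend on $x\in Y$. Its limit $\mathcal D$ is locally finite by (3.1), and contains all mutual distances in $\Lambda=\lim(Y-x)/\rho$. The set $\Lambda$ is 1-dense in $T$.

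Let $\gamma$ be the least positive element of $\mathcal D$, and let $M'$ be a maximal $\gamma\rho/2$-separated subset of $Y$. Then $(M'-x)/\rho$ converges to $\Lambda$ with multiplicity one. Lemma 3.6 applies to $M'/\rho\subset M/\rho$ with $W=\{0\}$, which settles this case.

From now on $h=o(\rho)$, so $\rho$ is a scale. We verify the hypotheses of Lemma 3.6 in three steps.

*Step 1: a carrier of smaller dimension.* Choose a class $Z$ that is regular at scale $\rho$, with $\operatorname{dist}(Y,Z)=O(\rho)$. By Cauchy's estimates, the components of

$$(\sigma/\rho)\,(F-F(Y))\tag{3.2}$$

are invariants at scale $\rho$, with limits $u\mapsto DF^x(0)u$. Hence $q(Z,\rho)\ge q(Y,\rho)\ge q$.

If $q(Z,\rho)=q$, then $Y$ itself is regular at scale $\rho$, with rank $q$. Its blow-ups at that scale are then closed $j$-dimensional submanifolds of $T$, and so equal $T$. Now take $z\in M$ at distance $\rho$ from $Y$, and let $x$ be a nearest point of $Y$. The limit of $(z-x)/\rho$ lies in $T$, at distance one from the blow-up. This contradiction shows that $j'=d-q(Z,\rho)<j$.

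Since $\operatorname{dist}(Y,Z)=o(\sigma)$, the class $Z$ is also regular at scale $\sigma$, and the same $F$ defines a carrier $M_Z$. We have $F(Z)-F(Y)=O(\rho/\sigma)$. By the implicit function theorem, $M$ and $M_Z$ are at Hausdorff distance $O(\rho)$. Both have reach at least $c\sigma$, so the nearest point projections between them are homotopy equivalences.

We may therefore replace $(Y,M)$ by $(Z,M_Z)$. Now $Y$ is regular at both scales and is $K\rho$-dense in $M$ for a constant $K$. Let $M'$ be a carrier of $Y$ at scale $\rho$, defined by invariants that include (3.2) for the new $Y$. Then $Y\subset M'\subset M$, and $M'$ is eventually aspherical by the induction hypothesis.

*Step 2: the blow-ups consist of parallel affine subspaces.* Fix $x\in Y$. The blow-up $\Sigma=\lim(Y-x)/\rho$ is $K$-dense in $T$. The group $G$ from Lemma 3.5(iii) preserves $\Sigma$, and hence its affine hull $T$. There is nothing to prove if $j'=0$, so assume that $j'\ge1$.

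Choose infinitesimal generators of $G$ that form a basis of the tangent space at a point of an orbit of largest dimension in $T$. They are affine vector fields on $T$, and their Gram determinant $\Delta$ is a non-zero polynomial. Where $\Delta(u)\ne0$, the orthogonal projection $\Pi(u)$ onto the tangent space of the orbit is a matrix polynomial divided by $\Delta$.

Since $\Pi$ is bounded, the numerator has degree at most $\deg\Delta$. Take an open cone on whose directions the leading form of $\Delta$ is bounded away from zero. The quotient rule gives $|D\Pi(u)|\le C/|u|$ far out in this cone. So the second fundamental form of $\Sigma$ tends to zero at infinity in the cone.

On the other hand, $\Sigma$ is locally a regular level set of limits of invariants. The norm of its second fundamental form therefore depends only on the 2-type of the point, and takes finitely many values by Lemma 3.4(i). It must vanish at all points of $\Sigma$ far out in the cone. The orbits of those points are then affine subspaces.

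Any two orbits are at finite Hausdorff distance, so these subspaces are translates of one linear space $W$. The group $G$ acts affinely on $T/W$ and fixes their images. By density the images affinely span $T/W$, so this action is trivial. Every component of $\Sigma$ is thus a translate of $W$. That is, $\Sigma=W+\Lambda$ with $\Lambda\subset T\cap W^\perp$, and $\Lambda$ is uniformly separated by Lemma 3.5(i).

*Step 3: the spacings do not depend on the base point.* Divide the counting measure of $(Y-x)/\rho$ by $n_Y(\rho)$. For each fixed $t>0$, a covering argument bounds $n_Y(t\rho)/n_Y(\rho)$ above and away from zero. The measures therefore converge to a locally finite measure $\nu$ with support $\Sigma$.

By equitability, for every continuous $\varphi$ of compact support, $\int\varphi(|v-u|)\,d\nu(v)$ is the same for all $u\in\Sigma$ and all $x\in Y$. Taking $\varphi$ to be an approximate identity shows that $\nu$ is a multiple of Lebesgue measure on each translate of $W$. The multiple is independent of the translate and of $x$. The $\nu$-measures of open balls now show that the function

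$$t\longmapsto\sum_{\lambda\in\Lambda,\ |\lambda-\lambda_0|<t}\big(t^2-|\lambda-\lambda_0|^2\big)^{j'/2}$$

is independent of $\lambda_0\in\Lambda$ and of $x$. This function determines the distances $|\lambda-\lambda_0|$, one after another in increasing order. They consequently form one fixed locally finite set $\mathcal D$.

Since $M'$ lies within $o(\rho)$ of $Y$, base points in $M'$ give the same limits as base points in $Y$. Lemma 3.6 applies to $M'/\rho\subset M/\rho$ and completes the induction. ∎

### 3.5. The number of classes

**Theorem 3.8.** *For every $d\ge1$ and $A\ge1$ there is $c>0$ such that, under Assumption 3.1, the number of classes satisfies*

$$J\ge c\,h^{-\lceil d/2\rceil}.$$

*Proof.* Otherwise there is a sequence with $Jh^{\lceil d/2\rceil}\to0$, and in particular $h\to0$. Take a class $Y$ that is regular at scale $\sigma=1$, a node $x\in Y$, and $F$, $M$, $j$ as in Lemma 3.5. We first show that $j\le\lfloor d/2\rfloor$.

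Each unit ball centred in $Y$ contains at least $\tau h^{-d}$ nodes, so at most $A/\tau$ such balls are disjoint. Hence $\Sigma^x$ is bounded. Its component $V$ through the origin is compact and, by smooth convergence, eventually diffeomorphic to a component of $M$. By Proposition 3.7, $V$ is aspherical. By Lemma 3.5(iii), $V$ is an orbit of a closed connected group $G$ of isometries. This group fixes the circumcentre of $V$, so we may regard it as a compact subgroup of $SO(d)$.

The universal cover of $G$ is $\widetilde G=G_1\times\mathbb R^b$, with $G_1$ compact. It acts transitively on the universal cover $\widetilde V$, with a connected stabiliser $H$. The fibre bundle

$$\widetilde V=\widetilde G/H\longrightarrow\widetilde G/(G_1H)$$

has a vector space as its base and a $G_1$-orbit as its fibre. That orbit is thus a contractible compact manifold without boundary, which is a point. It follows that $V$ is an orbit of the central torus of $G$. A torus in $SO(d)$ has dimension at most $\lfloor d/2\rfloor$, so $j\le\lfloor d/2\rfloor$.

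For a small constant $a>0$, the map formed by $F$ and $j$ suitable linear coordinates is bi-Lipschitz on $B(x,a)$, with constants $O(1)$. Each level set of $F$ in this ball is covered by $O(h^{-j})$ balls of radius $h$. Every class lies in a level set, so by (3.1) it has $O(h^{-j})$ nodes in $B(x,a)$. By thickness, the ball contains at least $\tau(a/h)^d$ nodes. Hence eventually

$$J\ge c\,h^{-(d-j)}\ge c\,h^{-\lceil d/2\rceil},$$

a contradiction. ∎

## 4. Selection of the nodes and classes

We now return to quadrature. We derive the general lower bound and then treat the Gaussian and uniform measures.

### 4.1. Arbitrary partitions

**Theorem 4.1.** *Suppose that Assumption 2.1 holds, and let $A>0$. There is $c=c(\mu,k,A)>0$ such that, if an $n$-point rule satisfies $e(Q)\le An^{-r/d}$, then every equitable partition of its nodes has*

$$J\ge c\,n^{\lceil d/2\rceil/d}$$

*classes.*

*Proof.* Choose $\kappa>0$ with $c_0\kappa^{-r}>A$, and put $N=\lfloor\kappa n^{1/d}\rfloor$. We may assume that $N\ge1$, since otherwise $n$ is bounded. Then $n\le(2/\kappa)^dN^d$. By Lemma 2.2, more than half of the $N^d$ subcubes of $\Omega_0$ contain a node in their interior. Select one such node from each.

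Translation and dilation preserve equitability, so we may take $\Omega_0=[0,1/d]^d\subset B(0,1)$. The subcubes then have side $h=1/(dN)$.

Call a node *crowded* if more than $A'=4(6/\kappa)^d$ nodes lie within distance $h$ of it. Each node is within distance $h$ of at most $3^d$ selected nodes. So at most $3^dn/A'\le N^d/4$ selected nodes are crowded.

The uncrowded nodes form a union of classes, and they inherit an equitable partition. At least $N^d/4$ of them lie in $B(0,1)$. They therefore satisfy Assumption 3.1 with a constant that depends only on $d$ and $\kappa$. Theorem 3.8 gives $J\ge cN^{\lceil d/2\rceil}$. ∎

For orbits of a group, Jordan's theorem gives a version that places no restriction on $n$.

**Proposition 4.2.** *Suppose that Assumption 2.1 holds. If the nodes of $Q$ form $J$ orbits of a finite group of isometries, then $e(Q)\ge c\,J^{-r/\lceil d/2\rceil}$, with $c=c(\mu,k)>0$.*

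*Proof.* The group has a fixed point and an abelian subgroup of index at most $C_d$. In suitable orthonormal coordinates, this subgroup acts by plane rotations and sign changes. Each orbit of the group is thus contained in at most $2^dC_d$ products of points and at most $\lfloor d/2\rfloor$ circles. Such a product meets at most $CN^{\lfloor d/2\rfloor}$ of the $N^d$ subcubes of $\Omega_0$. Apply Lemma 2.2 with $N$ a sufficiently large multiple of $J^{1/\lceil d/2\rceil}$, rounded up. ∎

### 4.2. The Gaussian measure

Let $p=\lfloor d/2\rfloor$ and $N\ge2$. Put $t_a=a/(N-a)$, and define the polar grid

$$P=\{t_a\mathrm e^{2\pi\mathrm ib/N}:1\le a\le N-1,\ 0\le b<N\}\subset\mathbb C\cong\mathbb R^2.$$

Let $X=P^p$ if $d$ is even, and $X=P^p\times\{\pm t_1,\dots,\pm t_{N-1}\}$ if $d$ is odd. The classes are the orbits under rotations of the $p$ planes by multiples of $2\pi/N$ and, for odd $d$, the sign change of the last coordinate. Then

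$$J=(N-1)^{\lceil d/2\rceil},\qquad n=2^{d-2p}N^pJ.\tag{4.1}$$

**Theorem 4.3.** *Let $\mu$ be the standard Gaussian measure on $\mathbb R^d$, and let $k$ be as in Assumption 2.1. The partition above is admissible, and*

$$e(Q_k)\le Cn^{-r/d},\qquad J\le n^{\lceil d/2\rceil/d},$$

*with $C$ independent of $N$.*

*Proof.* The group consists of isometries that preserve $\mu$, which gives admissibility. By (4.1), $(N-1)^d\le n\le2N^d$, which gives the bound on $J$.

We have $t_0=0$, $t_{N-1}=N-1$ and

$$t_{a+1}-t_a=\frac{(1+t_a)(1+t_{a+1})}N\le\frac{2(1+t_a)^2}N\qquad(0\le a\le N-2).$$

A planar point of modulus $t$ is within $\pi t/N$ of the point of the same modulus on the nearest ray of the grid. Hence each $x$ with $|x|\le N-1$ is within $C(1+|x|)^2/N$ of a node.

For $z\in\mathbb Z^d$, put $E_z=z+[0,1]^d$ and $\delta_z=C'(1+|z|)^2/N$, with $C'$ large. If $\delta_z\le\delta_0$, the nodes in $E_z$ have fill distance at most $\delta_z$. For $f$ vanishing on $X$ with $\|f\|_{\mathcal H}\le1$, inequality (2.2) gives $\|f\|_{L^2(E_z)}\le C\delta_z^r$. The same bound is trivial if $\delta_z>\delta_0$. Therefore

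$$|\mu(f)|\le CN^{-r}\sum_{z\in\mathbb Z^d}(1+|z|)^{2r}\max_{x\in E_z}\mathrm e^{-|x|^2/2}\le CN^{-r},$$

and (2.1) completes the proof. ∎

### 4.3. The uniform measure on a cube

On the cube, the condition on the kernel mean is already decisive.

**Theorem 4.4.** *Let $\mu$ be uniform on $[-1,1]^d$. Every class of an admissible partition is contained in a fully symmetric set. Consequently $J\ge n/(2^dd!)$.*

*Proof.* Let $U\sim\mu$ and $s\ge1$. By independence of the coordinates, the cumulant of order $2s$ of $|x-U|^2$ equals $\sum_a\pi_s(x_a)$, where $\pi_s(t)$ is the cumulant of order $2s$ of $U_1^2-2tU_1$.

By multilinearity and symmetry, $\pi_s$ is an even polynomial of degree at most $2s$. Its coefficient of $t^{2s}$ is $4^s$ times the cumulant of order $2s$ of $U_1$. The latter equals $4^sB_{2s}/(2s)$, where $B_{2s}\ne0$ is a Bernoulli number.

By induction on $s$, the distribution of $|x-U|$ determines all the power sums $\sum_ax_a^{2s}$. These determine $x$ up to permutations and sign changes. ∎

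## 5. Computational aspects

Implemented as in [11], the reduction (2.3) takes $Jn$ kernel evaluations and of the order of $J^3$ operations for elimination. Table 5.1 lists the resulting costs for the Gaussian measure. By Theorems 4.1 and 4.3, the entries for polar grids are the best possible for this implementation, among rules that converge at the optimal rate and use admissible partitions.

**Table 5.1.** Orders of growth as $n\to\infty$ with $d$ fixed.

| Classes | $J$ | Kernel evaluations | Elimination |
|---|---|---|---|
| Fully symmetric sets | $n$ | $n^2$ | $n^3$ |
| Polar grids, $d$ even | $n^{1/2}$ | $n^{3/2}$ | $n^{3/2}$ |
| Polar grids, $d$ odd | $n^{(d+1)/(2d)}$ | $n^{(3d+1)/(2d)}$ | $n^{3(d+1)/(2d)}$ |

For example, $d=2$ and $N=1001$ give 1,001,000 nodes in 1,000 classes, whereas that many nodes need at least 125,125 fully symmetric sets. For $d=4$ and $N=61$ there are 13,395,600 nodes in 3,600 classes, against at least 34,885 fully symmetric sets. These figures are exact counts from (4.1) and do not compare accuracy.

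The polar classes are larger than the largest fully symmetric sets only when $2^{d-2p}N^p>2^dd!$. In high dimensions, fully symmetric sets therefore remain the practical choice.

## 6. Conclusions and discussion

We determined the smallest order of the reduced system for Matérn kernels in a fixed dimension, among rules that converge at the optimal rate and partitions that work for every length-scale. For the Gaussian measure it is $n^{\lceil d/2\rceil/d}$, and partitions without a symmetry group cannot lower it. For the uniform measure on a cube it is $n$, and no class can be larger than a fully symmetric set.

Several questions remain open.

- Does Proposition 4.2 hold for all equitable partitions? Our proof uses the optimal rate to bound the number of nodes in a patch.
- Can the constant in Theorem 3.8 be made explicit, and how does it depend on $d$?
- Under Assumption 3.1 with $h$ small, is every equitable partition the orbit partition of a finite group? Example 2.5 shows that this fails for general point sets.
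- How small can $J$ be when the nodes are tuned to a single length-scale?
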